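# Post-Processed LMS Beats Zero-Attracting LMS in Steady State for White Input and Small Step Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Zero-Attracting LMS (ZA-LMS) and Reweighted Zero-Attracting LMS (RZA-LMS) of Chen, Gu and Hero feed a sparsity penalty back into the adaptation. We ask whether this feedback achieves anything that a memoryless function of the standard LMS coefficients could not.

Fix the attractor strength relative to the LMS noise level. For white input and sufficiently small step size μ, we construct one componentwise map such that the standard LMS, followed by this map, has strictly lower steady-state mean square deviation than the ZA-LMS **for every time-invariant system**. The two filters use the same step size. The result extends to the RZA-LMS when its parameters satisfy ρε < μ and the LMS uses step size μ − ρε. For long filters with independent Gaussian regressors, Gaussian noise and i.i.d. random taps, the steady state of the ZA-LMS is matched asymptotically throughout the interior of the stability range, with a step size smaller by a factor below two. Feedback does have an advantage in two examples, one with strong reweighting and one with rank-deficient input.

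***Index Terms***— LMS, sparse models, zero attractor, admissibility, comparison of experiments

## 1. INTRODUCTION

The Least Mean Square (LMS) filter spreads its estimation noise over all taps, including those that are zero in the unknown system. Chen, Gu and Hero [1] addressed this by adding an ℓ1 or log-sum penalty to the cost. The resulting ZA-LMS and RZA-LMS pull each tap toward zero at every iteration. Later work proved that a regularized filter dominates the LMS when a bound on the penalty of the true system is known [2]. Such filters have also been analyzed through Gaussian approximations [3, 4] and scaling limits [5].

Sparsity can also be exploited by shrinking an unbiased estimate afterwards [6]. This suggests a second baseline: run the standard LMS, and apply a function to its taps only when they are read out. Does the attractor gain anything by being inside the loop? One might expect so, since it acts on the whole history, while the output map sees one number per tap.

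We prove the following for time-invariant systems.

- In a one-tap Gaussian model, any convex penalty applied by proximal steps is dominated by an output map. This holds at every iteration, for every system, and for every loss that grows with the error (Theorem 1).
- For N taps, white input and small μN, the whole learning curve of the ZA-LMS is matched up to a small remainder (Theorem 2), and its steady state is strictly beaten on every system (Theorem 3). The RZA-LMS is covered when ρε < μ, with LMS step size μ − ρε. Bounded inputs need no independence assumption between regressors.
- For long filters with Gaussian data, independent regressors and i.i.d. taps, the ℓ1 feedback is worth at most a factor 1 + μN/2 in step size in steady state (Theorem 4).
- Strong reweighting and correlated input can each defeat every output map at the same step size (Theorems 5 and 6).

The closest earlier result we know is the local risk bound of Mourtada, Vaškevičius and Zhivotovskiy [9, Theorem 1]. Applied to the small-step steady state, it matches the ZA-LMS with a post-processed LMS of step size μ/8. We remove the factor 8 and obtain strict dominance for the actual filters. Related batch comparisons concern ridge regression, up to constant factors [7], and convex penalties under a prior [8].

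Theorem 1 joins two known ideas. Its inequality (6) is a scalar form of a privacy bound of Bok, Su and Altschuler [10], whose stationary counterpart is in [11]. The quantile matching that turns it into an estimator is Lehmann's [12].

Section 2 constructs and analyzes the post-processed filter. Section 3 gives three examples, and Section 4 concludes.

*Notations:* Vectors are boldface, and scalar functions act on them componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf a\|_{L^2}=(E\|\mathbf a\|^2)^{1/2}$. The variable $G$ is standard normal, $\Phi$ is its distribution function, and $Q=1-\Phi$.

## 2. ALGORITHMS

### 2.1. Review of the ZA-LMS and the RZA-LMS

We observe $y(n)=\mathbf w^T\mathbf x(n)+v(n)$ with $\mathbf w\in\mathbb R^N$. The RZA-LMS starts from $\mathbf w(0)=\mathbf 0$ and updates

$$\mathbf w(n+1)=\mathbf w(n)-\rho\,\frac{\operatorname{sgn}\mathbf w(n)}{1+\varepsilon|\mathbf w(n)|}+\mu e(n)\mathbf x(n),\tag{1}$$

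where $e(n)=y(n)-\mathbf w^T(n)\mathbf x(n)$ and $0<\mu<1$. The ZA-LMS is the case $\varepsilon=0$. Put $\mathbf h(n)=\mathbf w(n)-\mathbf w$. The mean square deviation (MSD) is $E\|\mathbf h(n)\|^2$.

The noise is i.i.d. and independent of the input, with mean zero, variance $P_0>0$ and finite fourth moment. The input samples have mean zero, variance one and finite fourth moment. By *white input* we mean either of the following.

- **(A)** All entries of all the vectors $\mathbf x(n)$ are i.i.d.
- **(B)** $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$, where $x(n)$ is i.i.d. and bounded.

We use the normalized parameters

$$\tau=\sqrt{\mu P_0/2},\qquad \theta=\frac{\rho}{\mu\tau}>0,\qquad \beta=\varepsilon\tau .\tag{2}$$

Here $\tau$ is the small-step standard deviation of an LMS tap, and $\theta\beta=\rho\varepsilon/\mu$. Constants $C$ and $m_0$ may depend on $\theta$, $\beta$ and the laws of the input samples and of $v/\sqrt{P_0}$. Under (B) they may also depend on $N$. They never depend on $\mathbf w$, $n$ or $\mu$.

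Tap $i$ of (1) obeys

$$w_i(n+1)=f(w_i(n))+\mu\,[\,w_i+v(n)x_i(n)+c_i(n)\,],\tag{3}$$

where

$$f(u)=(1-\mu)u-\frac{\rho\operatorname{sgn}u}{1+\varepsilon|u|},\qquad \mathbf c(n)=(\mathbf I-\mathbf x(n)\mathbf x^T(n))\,\mathbf h(n).$$

### 2.2. The Post-Processed LMS (PP-LMS)

The PP-LMS runs the standard LMS with step size $\nu$,

$$\mathbf z(n+1)=\mathbf z(n)+\nu\,[\,y(n)-\mathbf z^T(n)\mathbf x(n)\,]\,\mathbf x(n),\qquad \mathbf z(0)=\mathbf 0,\tag{4}$$

and reports $\eta(\mathbf z(n))$. The reported vector is never fed back. Our comparisons rest on the following observation.

**Lemma 1.** *Let the maps $F_k$ be nondecreasing and $\lambda$-Lipschitz. Run $u(k+1)=F_k(u(k))+d(k)$ from a fixed initial value. If each $d(k)$ is increased by $\Delta(k)$, the change in $u(n)$ is a convex combination of*

$$S_J=\sum_{j=0}^{J-1}\lambda^j\Delta(n-1-j),\qquad 1\le J\le n.$$

*Proof.* The change satisfies $D(k+1)=\lambda a_kD(k)+\Delta(k)$ with $a_k\in[0,1]$. Hence $D(n)=\sum_{j<n}p_j\lambda^j\Delta(n-1-j)$ with $1=p_0\ge p_1\ge\dots\ge p_n:=0$. Summation by parts gives $D(n)=\sum_J(p_{J-1}-p_J)S_J$. ∎

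We first treat one tap. Let $0<\nu<1$ and $\lambda=1-\nu$. Let $y(k)=w+\xi(k)$, with $\xi(k)$ i.i.d. $\mathcal N(0,P_0)$. Starting from zero, define

$$u(k+1)=F_k(u(k))+\mu y(k),\qquad \bar z(k+1)=\lambda\bar z(k)+\nu y(k).\tag{5}$$

**Theorem 1.** *Suppose each $F_k$ is nondecreasing and $\lambda$-Lipschitz. For every $n\ge1$ there is an increasing, $(\mu/\nu)$-Lipschitz map $\eta_n$, not depending on $w$, such that for all $w\in\mathbb R$ and $t\ge0$,*

$$P\{\eta_n(\bar z(n))>w+t\}\le P\{u(n)>w+t\},$$

$$P\{\eta_n(\bar z(n))<w-t\}\le P\{u(n)<w-t\}.$$

*In particular, $E[(\eta_n(\bar z(n))-w)^2]\le E[(u(n)-w)^2]$.*

*Proof.* Put $A_J=\sum_{j<J}\lambda^j$ and $B_J=\sum_{j<J}\lambda^{2j}$. Then $\bar z(n)$ is Gaussian with mean $\nu A_nw$ and standard deviation $\sigma_n=\nu\sqrt{P_0B_n}$. Define

$$H(a,w)=\Phi^{-1}\big(P_w\{u(n)\le a\}\big).$$

It is finite and continuous, because the last step of (5) adds independent Gaussian noise. We claim that for $t>0$,

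$$H(a,w+t)\ge H(a,w)-t\nu A_n/\sigma_n,\tag{6}$$

$$H(a+t,w)\ge H(a,w)+t\nu/(\mu\sigma_n).\tag{7}$$

For (6), compare two changes of the data. The first adds $t$ to every $y(k)$. The second adds $t\lambda^jA_n/B_n$ to $y(n-1-j)$ for every $j$. For the second minus the first, Lemma 1 has $S_J=\mu t(B_JA_n/B_n-A_J)$. This is nonnegative, since $B_J/A_J$ is a running weighted average of the decreasing sequence $\lambda^j$. So the second change produces the larger $u(n)$.

That change translates the standardized Gaussian data by a vector of length $t\nu A_n/\sigma_n$. By the Neyman–Pearson lemma, a translation of length $\ell$ changes $\Phi^{-1}$ of any probability by at most $\ell$. This proves (6).

By Lemma 1 and Cauchy–Schwarz, $u(n)$ is a $(\mu\sigma_n/\nu)$-Lipschitz function of the standardized data. Gaussian isoperimetry [13] states that enlarging a set by distance $\ell$ raises $\Phi^{-1}$ of its measure by at least $\ell$. This proves (7).

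Now set

$$T(a)=\nu A_na+\sigma_nH(a,a),\qquad \eta_n=T^{-1}.\tag{8}$$

By (6) and (7), $T(a+t)-T(a)\ge t\nu/\mu$. Thus $\eta_n$ is well defined, increasing and $(\mu/\nu)$-Lipschitz. Moreover,

$$P_w\{\eta_n(\bar z(n))\le a\}=\Phi\big(H(a,a)+(a-w)\nu A_n/\sigma_n\big).$$

By (6), the argument of $\Phi$ is at least $H(a,w)$ when $a\ge w$, and at most $H(a,w)$ when $a\le w$. These are the two tail inequalities. ∎

The proximal map of a convex function is nondecreasing and 1-Lipschitz. Applying it to $(1-\mu)u$ shows that Theorem 1 covers every convex penalty, even a time-varying one, with $\nu=\mu$.

The map $f$ in (3) fails to be monotone only because the attractor can carry a tap past zero. Assume $\rho\varepsilon<\mu$, and through Section 2.4 put

$$\nu=\mu-\rho\varepsilon,\qquad F_k(u)=F(u):=\operatorname{sgn}(u)\max\{f(|u|),0\}.\tag{9}$$

**Lemma 2.** *$F$ is nondecreasing and $\lambda$-Lipschitz. Trajectories of $f$ and $F$ with the same initial value and the same additive inputs stay within $\rho$ of each other.*

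*Proof.* Away from zero, $0<f'\le\lambda$, and $f(0\pm)=\mp\rho$. This gives the first claim.

For the second, it suffices by symmetry and induction to show $f(u)\le F(u-\rho)+\rho$. If $u\ge0$, then $f(u)\le F(u)\le F(u-\rho)+\rho$. If $u<0$, then $F(u-\rho)=\min\{f(u-\rho),0\}$, while $f(u)\le f(u-\rho)+\rho$ and $f(u)\le\rho$. ∎

### 2.3. Transient behavior with N taps

Define

$$\Gamma_n=\big(\mu^{1/4}+\sqrt{\mu N}\big)\sqrt N\,\tau+\sqrt{\mu N}\,e^{-\nu n/2}\|\mathbf w\| .$$

**Theorem 2.** *Assume white input and $\theta\beta<1$, and define $\eta_n$ by (8) and (9). There are $C,m_0>0$ such that, if $\mu N\le m_0$, then for every $\mathbf w$ and every $n\ge1$,*

$$\|\eta_n(\mathbf z(n))-\mathbf w\|_{L^2}\le\|\mathbf w(n)-\mathbf w\|_{L^2}+C\,\Gamma_n .$$

*Proof.* We construct vectors $\mathbf u(n)$ and $\bar{\mathbf z}(n)$, whose $i$-th entries have the laws in (5) with $w=w_i$, such that

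$$\|\mathbf w(n)-\mathbf u(n)\|_{L^2}+\|\mathbf z(n)-\bar{\mathbf z}(n)\|_{L^2}\le C\,\Gamma_n.\tag{10}$$

The theorem then follows from Theorem 1 and the triangle inequality. We treat $\mathbf w(n)$. The argument for $\mathbf z(n)$ is the same with $(\mu,\rho)$ replaced by $(\nu,0)$.

*Step 1: the interaction between taps.* Let

$$M_i(n)=\max_J\Big|\mu\sum_{j<J}\lambda^jc_i(n-1-j)\Big|,\qquad \mathcal E_n=\sqrt N\tau+e^{-\nu n/2}\|\mathbf w\|.$$

Note that $\lambda^j\mathcal E_{n-1-j}\le Ce^{-\nu j/2}\mathcal E_n$. Unroll (3) as a linear recursion with factor $1-\mu\le\lambda$. The attractor contributes at most $\theta\tau$ per tap, and the noise at most $\sqrt2\,\tau$ per tap in $L^2$. Lemma 1 bounds the contribution of $\mathbf c$. Hence

$$\|\mathbf h(n)\|_{L^2}\le C_1\mathcal E_n+\|\mathbf M(n)\|_{L^2},\qquad C_1=\theta+2.\tag{11}$$

Suppose that $\|\mathbf h(k)\|_{L^2}\le2C_1\mathcal E_k$ for $k<n$. We show that

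$$\|\mathbf M(n)\|_{L^2}\le C\sqrt{\mu N}\,\mathcal E_n.\tag{12}$$

Under (A), the $\mathbf c(k)$ are martingale differences with $E\|\mathbf c(k)\|^2=(N-2+E[x^4])E\|\mathbf h(k)\|^2$. Each sum in $M_i(n)$ is the difference of two values of one martingale. Doob's inequality gives

$$E\|\mathbf M(n)\|^2\le16\mu^2\sum_j\lambda^{2j}E\|\mathbf c(n-1-j)\|^2\le C\mu N\mathcal E_n^2 .$$

Under (B), put $\mathbf h(k)=\mathbf h(0)$ for $k<0$. In $\mathbf c(k)$, split $\mathbf h(k)$ into $\mathbf h(k-N)$ and $\mathbf h(k)-\mathbf h(k-N)$. The first part gives martingale differences along each residue class modulo $N$, and is bounded as above. The input is bounded, $\mu\sqrt{P_0}=\sqrt{2\mu}\,\tau$ and $\rho=\mu\theta\tau$, so (1) gives $\|\mathbf h(k)-\mathbf h(k-N)\|_{L^2}\le C\sqrt\mu\,\mathcal E_k$. By the triangle inequality, the second part contributes at most $C\sqrt\mu\,\mathcal E_n$.

For small $m_0$, (11) and (12) close the induction. So (12) holds for all $n$. By Lemmas 1 and 2, replacing $f$ by $F$ and deleting $c_i$ in (3) changes $w_i(n)$ by at most $\rho+M_i(n)$.

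*Step 2: Gaussian noise.* For fixed $i$, the variables $v(k)x_i(k)$ are i.i.d. under both (A) and (B). Sakhanenko's theorem [14] couples independent centered variables $X_j$ with independent centered Gaussians $Y_j$ of the same variances so that

$$E\max_J\Big|\sum_{j<J}(X_j-Y_j)\Big|^4\le C\sum_jE[X_j^4].$$

Apply it to $X_j=\lambda^jv(n-1-j)x_i(n-1-j)$. By Lemma 1, replacing the noise by Gaussian noise changes tap $i$ by at most $C\mu\sqrt{P_0}\,\nu^{-1/4}\le C\mu^{1/4}\tau$ in $L^2$. Doing this for every tap proves (10). ∎

For the ZA-LMS, $\eta_n$ is odd and 1-Lipschitz. The learning curve is therefore matched by shrinkage alone, without amplifying the early iterates.

### 2.4. Steady-state behavior

In steady state one fixed map suffices, and the remainder can be replaced by a strict gain.

**Theorem 3.** *Assume white input, and fix $\theta>0$ and $\beta\ge0$ with $\theta\beta<1$. There are a Lipschitz map $\eta$ and a number $\delta>0$, depending only on $\theta$ and $\beta$, and a constant $m_0>0$ with the following property. If $\mu N\le m_0$ and $\nu=\mu-\rho\varepsilon$, then for every $\mathbf w\in\mathbb R^N$,*

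$$\limsup_{n\to\infty}E\|\tau\eta(\mathbf z(n)/\tau)-\mathbf w\|^2\le(1-\delta)\liminf_{n\to\infty}E\|\mathbf w(n)-\mathbf w\|^2 .$$

*For the ZA-LMS we have $\nu=\mu$, and we may take $\eta(t)=t$ for all large $|t|$.*

The proof uses the familiar Gibbs form of the small-step limit. We include its derivation because we need uniformity in the system. Let $\varphi(0)=0$ and $\varphi'(u)=\theta\operatorname{sgn}(u)/(1+\beta|u|)$, and define

$$\pi_b(du)\propto e^{-(u-b)^2/2-\varphi(u)}du,\qquad r(b)=\int(u-b)^2\,\pi_b(du).$$

In units of $\tau$, with $b=w/\tau$, the first recursion in (5) with $f$ in place of $F_k$ reads

$$U(k+1)=U(k)+\mu\,[\,b-U(k)-\varphi'(U(k))\,]+\sqrt{2\mu}\,G(k).\tag{13}$$

**Lemma 3.** *Fix any $\theta>0$ and $\beta\ge0$. The chain (13) converges, with its second moment, to a unique invariant law. As $\mu\to0$, this law tends to $\pi_b$, and $E[(U-b)^2]\to r(b)$ uniformly in $b$. The function $r$ is positive and continuous. As $|b|\to\infty$, it tends to $1+\theta^2$ if $\beta=0$, and to $1$ if $\beta>0$.*

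*Proof.* Since $|\varphi'|\le\theta$, the error $V=U-b$ stays within $\theta$ of the Gaussian autoregression obtained by deleting $\varphi'$. This bounds all its limiting moments, uniformly in $b$ and $\mu$. The transition density is bounded below on bounded sets, and $1+V^2$ satisfies a geometric drift condition. So the chain is ergodic [15].

Take $\mu_l\to0$ and $b_l\to b\in[-\infty,\infty]$. Let $P$ be a weak subsequential limit of the invariant laws of $V$. For smooth compactly supported $\chi$, invariance and Taylor's formula give

$$E\big[\chi''(V)-(V+\varphi'(V+b_l))\chi'(V)\big]\to0 .$$

Thus $|\int\chi''dP|\le C\sup|\chi'|$. Taking $\chi(v)=t\chi_0((v-v_0)/t)$ with $\chi_0''(0)=1$, and letting $t\to0$, shows that $P$ has no atoms. We may therefore pass to the limit despite the jump of $\varphi'$.

It follows that $P$ has a density $p$ for which $p'+(v+\varphi'(v+b))p$ is constant. The constant is zero, since $p$ and $vp$ are integrable. So $P$ is $\pi_b$ translated by $-b$, or $\mathcal N(-\varphi'(\pm\infty),1)$ if $b=\pm\infty$. By dominated convergence, the translated laws $\pi_{b_l}$ and their second moments have the same limits. This proves the uniformity and the claims about $r$. ∎

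*Proof of Theorem 3.* Put $\omega=\sqrt{1-\theta\beta}$. As $n\to\infty$, the law of $\bar z(n)/\tau$ tends to $\mathcal N(b,2\omega^2/(2-\nu))$. Define

$$R_\eta(b)=E[(\eta(b+\omega G)-b)^2].$$

It suffices to find a Lipschitz $\eta$ with

$$\inf_b\,[\,r(b)-R_\eta(b)\,]>0.\tag{14}$$

Indeed, $r$ lies between two positive constants, so (14) gives $R_\eta\le(1-2\delta)r$ for some $\delta>0$. By (10) and Lemma 3, the two root MSDs for large $n$ are

$$\tau\Big(\sum_iR_\eta(w_i/\tau)\Big)^{1/2}\quad\text{and}\quad\tau\Big(\sum_ir(w_i/\tau)\Big)^{1/2},$$

up to errors $o(1)\sqrt N\tau$ as $\mu N\to0$, uniformly in $\mathbf w$. The theorem follows.

Let $H(a,b)=\Phi^{-1}(\pi_b(-\infty,a])$. Let $n\to\infty$ and then $\mu\to0$ in (6) and (7), using Lemmas 2 and 3. This gives

$$H(a,b+t)\ge H(a,b)-t/\omega,\qquad H(a+t,b)\ge H(a,b)+t\omega .$$

Let $\eta_*$ be the inverse of $T(a)=a+\omega H(a,a)$. As in Theorem 1, $\eta_*$ is Lipschitz, and both tails of $\eta_*(b+\omega G)$ about $b$ are bounded by those of $\pi_b$. The tails are continuous, so $R_{\eta_*}(b)<r(b)$ as soon as one of these inequalities is strict.

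*Case $\beta>0$.* Here $H(a,a)\to0$ as $|a|\to\infty$. The upper tail of $\eta_*(b+\omega G)$ at $a$ is $\exp(-a^2/(2\omega^2)+O(a))$, and that of $\pi_b$ is $\exp(-a^2/2+O(a))$. Since $\omega<1$, we get $R_{\eta_*}(b)<r(b)$ for each $b$. As $|b|\to\infty$, we have $R_{\eta_*}(b)\to\omega^2$ and $r(b)\to1$. By continuity, $\eta=\eta_*$ satisfies (14).

*Case $\beta=0$.* Now $\omega=1$. For $a\ge0$, direct integration gives

$$\pi_b(a,\infty)=\frac{Q(a-b+\theta)}{W(b)},\qquad W(b)=\Phi(b-\theta)+e^{2\theta b}Q(b+\theta).$$

So $T$ is the odd function given by

$$T(a)=a+Q^{-1}\big(Q(\theta)/W(a)\big),\qquad a\ge0.\tag{15}$$

Since $W'(b)=2\theta e^{2\theta b}Q(b+\theta)>0$ and $W(\infty)=1$, we have $0<1-W(b)\le Q(b-\theta)$. Hence $T(a)=a+\theta-O(Q(a-\theta))$ as $a\to\infty$, and

$$\frac{Q(T(a)-b)}{\pi_b(a,\infty)}\to W(b)<1 .$$

Again $R_{\eta_*}(b)<r(b)$ for each $b$. It remains to create a gap at infinity.

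Put $\psi(t)=t-\eta_*(t)$, so that $|\psi|\le\theta$ and $\psi(\pm\infty)=\pm\theta$. For $\eta_\kappa=\eta_*+\kappa\psi$,

$$R_{\eta_\kappa}(b)-R_{\eta_*}(b)=2\kappa E[(G-\psi)\psi]+\kappa^2E[\psi^2],\qquad\psi=\psi(b+G).$$

The first expectation tends to $-\theta^2$ as $|b|\to\infty$. So the right side is at most $-\kappa(1-\kappa)\theta^2$ outside a compact set that does not depend on $\kappa$. On that set it is $O(\kappa)$, while $r-R_{\eta_*}$ has a positive minimum. A small $\kappa\in(0,1)$ therefore gives (14).

Finally, let $\chi(t)=\min\{1,\max\{2-|t|,0\}\}$ and

$$\eta(t)=t-(1-\kappa)\chi(t/L)\psi(t).\tag{16}$$

Let $L\to\infty$. Uniformly on $|b|\le L/2$, we have $R_\eta-R_{\eta_\kappa}\to0$. Uniformly on $|b|\ge L/2$,

$$R_\eta(b)=1+(1-\kappa)^2\chi(b/L)^2\theta^2+o(1),\qquad r(b)=1+\theta^2+o(1).$$

For large $L$, (16) satisfies (14), and it is the identity on $|t|\ge2L$. ∎

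The map (16) uses $\mu$, $\rho$ and the noise power, and no information about the system. Under (A), the threshold $m_0$ does not depend on the filter length.

### 2.5. Large step sizes

When $\mu N$ is not small, an attractor can lower the gradient noise by lowering $E[e^2(n)]$. An output map cannot do this. The next result bounds the value of that effect.

**Theorem 4.** *Consider the ZA-LMS under (A) with Gaussian input and noise. Fix $\theta>0$ and $c\in(0,2)$, and suppose $\mu(N+2)\le2-c$. Let the taps of $\mathbf w$ be i.i.d. with finite fourth moment, independent of the input and noise. Run (4) with*

$$\nu=\frac{\mu}{1+\mu N/2}>\frac\mu2 .$$

*There are $C,\mu_0>0$, depending only on $\theta$ and $c$, such that for $\mu\le\mu_0$ some 1-Lipschitz maps $\eta_n$ satisfy*

$$\limsup_{n\to\infty}\big(\|\eta_n(\mathbf z(n))-\mathbf w\|_{L^2}-\|\mathbf w(n)-\mathbf w\|_{L^2}\big)\le C\mu^{1/8}\sqrt N\,\tau .$$

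*The maps may depend on the law of the taps, but not on their realization. Expectations include $\mathbf w$.*

*Proof.* By symmetry it suffices to treat tap 1. Unconditional moment bounds below hold for all sufficiently large $n$. In Steps 1–3, $\lambda=1-\mu$.

*Step 1: moments.* Let $X=\|\mathbf h(n)\|^2$, let $X^+$ be its next value, and let $\mathbf s=\operatorname{sgn}\mathbf w(n)$. Then

$$X^+=\|\mathbf h-\rho\mathbf s\|^2+2\mu e\,\mathbf x^T(\mathbf h-\rho\mathbf s)+\mu^2e^2\|\mathbf x\|^2 .$$

We have $|\mathbf h^T\mathbf s|\le\sqrt{NX}$ and $N\tau^2\le P_0$. Gaussian moment formulas therefore give

$$E[X^+\mid\text{past}]\le(1-\mu c/2)X+C\mu N\tau^2,\qquad \operatorname{Var}(X^+\mid\text{past})\le C\mu^2(P_0+X)^2 .\tag{17}$$

For small $\mu$, it follows that $E[h_1^2]\le C\tau^2$ and $E[X^2]\le CP_0^2$.

*Step 2: leaving one tap out.* Delete tap 1 from both the system and the filter, and mark the resulting quantities with a circle. They are independent of $w_1$ and of the sequence $x_1(\cdot)$, and they satisfy Step 1.

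Let $\mathbf d$ be the last $N-1$ entries of $\mathbf h$, minus $\mathbf h^\circ$. With $\mathbf s$ restricted to those entries,

$$\mathbf d^+=(\mathbf I-\mu\mathbf x^\circ\mathbf x^{\circ T})\mathbf d-\mu h_1x_1\mathbf x^\circ-\rho(\mathbf s-\mathbf s^\circ).$$

Cross terms containing $x_1$ have mean zero, and $\mathbf d^T(\mathbf s-\mathbf s^\circ)\ge0$. Hence

$$E\|\mathbf d^+\|^2\le(1-\mu c)E\|\mathbf d\|^2+\mu^2NE[h_1^2]+4\rho^2N,$$

which gives $E\|\mathbf d\|^2\le C\tau^2$. Tap 1 obeys

$$w_1(n+1)=f(w_1(n))+\mu\big[w_1+e^\circ x_1+(1-x_1^2)h_1-x_1\mathbf d^T\mathbf x^\circ\big].$$

The last two terms in the bracket are martingale differences with second moment at most $C\tau^2$. By Lemmas 1 and 2 and Doob's inequality, deleting them and replacing $f$ by $F$ changes $w_1(n)$ by at most $C\sqrt\mu\,\tau$ in $L^2$.

*Step 3: reduction to Theorem 1.* Put $\sigma^2(k)=P_0+\|\mathbf h^\circ(k)\|^2$ and

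$$t_J=\sum_{j<J}\lambda^{2j}e^\circ(n-1-j)^2,\qquad t'_J=\sum_{j<J}\lambda^{2j}\sigma^2(n-1-j).$$

Given the circled filter, the sums $\sum_{j<J}\lambda^j(e^\circ x_1)(n-1-j)$ form a Gaussian random walk. We may write them as $B(t_J)$, where $B$ is a Brownian motion independent of that filter and of $w_1$.

Step 1 and Doob's inequality give

$$E\max_J|t_J-t'_J|\le CP_0\mu^{-1/2},\qquad E[t_n+t'_n]\le CP_0/\mu .$$

The Hölder-$\tfrac14$ seminorm of $B$ on $[0,t]$ has second moment $C\sqrt t$. By Cauchy–Schwarz,

$$\mu^2E\max_J|B(t_J)-B(t'_J)|^2\le C\mu^{1/4}\tau^2.\tag{18}$$

By Lemma 1, we may thus replace $e^\circ(k)x_1(k)$ by conditionally independent $\mathcal N(0,\sigma^2(k))$ variables, at a cost $C\mu^{1/8}\tau$ in $L^2$. Since $\sigma^2(k)\ge P_0$, these can be written as $\xi(k)+\xi'(k)$. Here $\xi$ is i.i.d. $\mathcal N(0,P_0)$, and $\xi$, $\xi'$ and $w_1$ are mutually independent.

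Given $\xi'$, apply Theorem 1 with $F_k=F+\mu\xi'(k)$ and both step sizes equal to $\mu$. Average the resulting maps over $\xi'$ to obtain a 1-Lipschitz $\eta_n$. By Jensen's inequality, for large $n$,

$$\|\eta_n(w_1+\tau G)-w_1\|_{L^2}\le\|h_1(n)\|_{L^2}+C\mu^{1/8}\tau.\tag{19}$$

*Step 4: the LMS.* Repeat Step 1, Step 2 and the derivation of (18) with $(\nu,0)$ in place of $(\mu,\rho)$. The conditional mean in (17) is now exactly affine in $X$. Its fixed point gives $E[\sigma^2]=(1+O(\mu))P_0\mu/\nu$, and the variance bound in (17) gives $\operatorname{Var}(\sigma^2)\le C\mu P_0^2$.

So (18) remains valid when $\sigma^2$ is replaced by the constant $P_0\mu/\nu$. The resulting Gaussian tap has limiting variance $\mu P_0/(2-\nu)=(1+O(\mu))\tau^2$. Thus $z_1(n)$ can be coupled to $w_1+\tau G$ within $C\mu^{1/8}\tau$ in $L^2$. Together with (19), this proves the theorem. ∎

## 3. EXAMPLES

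All three examples are analytical. The first illustrates the size of the gain, and the other two show where feedback helps.

The first experiment of [1] has $N=16$ and $\theta=2$, with $K=1$, $8$ or $16$ taps of unit magnitude. Keep these values and let $\mu\to0$. A zero tap of the ZA-LMS then has normalized MSD

$$r(0)=1+\theta^2-\theta\,\Phi'(\theta)/Q(\theta)\approx0.2536,$$

and a non-zero tap has normalized MSD $5$. With the map (16), a zero tap has less than $r(0)$ and a non-zero tap has $1$. The limiting values of MSD$/\tau^2$ are:

| Non-zero taps $K$ | LMS | ZA-LMS | PP-LMS |
|---|---|---|---|
| 1 | 16 | 8.80 | < 4.81 |
| 8 | 16 | 42.03 | < 10.03 |
| 16 | 16 | 80 | 16 |

The second example shows that a strongly reweighted attractor cannot be matched at the same step size, even within a constant factor. In this example and the next, the steady-state error of an output map is computed under the limiting law of $\mathbf z(n)$.

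**Theorem 5.** *Let $N=1$, with input $\pm1$ and Gaussian noise. For every $\Lambda>0$ there are $\theta,\beta,b$ such that the following holds for all small $\mu$. Every measurable function of the LMS tap with $\nu=\mu$ has steady-state MSD more than $\Lambda$ times that of the RZA-LMS on at least one of the systems $w=0$ and $w=b\tau$.*

*Proof.* The RZA-LMS is exactly the chain (13). Take $b$ large, $\beta=b^{-4}e^{b^2/2}$ and $\theta=2\beta$. Then $e^{-\varphi(u)}$ is proportional to $q(u)=(|u|+1/\beta)^{-2}$, and $\int q=2\beta$. Constants in this proof are absolute.

Write $r$ as a ratio of two integrals against $q$. For $r(0)$, the numerator is at most $\sqrt{2\pi}$ and the denominator is at least $e^{-1/2}\beta$. So $r(0)\le C/\beta$.

For $r(b)$, the denominator is at least $1/(Cb^2)$. The numerator has three parts:

- The region $|u|\le1/b$ contributes at most $Cb^2\beta e^{-b^2/2}=C/b^2$.
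- The rest of $u<b/2$, where $q\le b^2$, contributes at most $Cb^3e^{-b^2/8}$.
- The region $u\ge b/2$ contributes at most $C/b^2$.

So $r(b)\le C$. By Lemma 3, bounds of the same form hold for the normalized MSD of the filter when $\mu$ is small.

Suppose an output map is within a factor $\Lambda$ on both systems. Let $\mathcal A$ be the event that it reports more than $b\tau/2$. Markov's inequality gives

$$P_0(\mathcal A)\le C\Lambda b^2e^{-b^2/2},\qquad P_b(\mathcal A)\ge1-C\Lambda/b^2,$$

where the subscript denotes $w/\tau$. As $b\to\infty$, we get $\Phi^{-1}(P_0(\mathcal A))\le-b+o(1)$ and $\Phi^{-1}(P_b(\mathcal A))\to\infty$. But the two LMS laws are Gaussian with equal variances, and their means are at most $b$ standard deviations apart. For large $b$, this contradicts the Neyman–Pearson bound used in Theorem 1. ∎

The third example uses a rank-one input. Since $\mathbf w$ is not identifiable, we compare excess mean square errors.

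**Theorem 6.** *Let $N=2$, $\mathbf a=[1,\tfrac12]^T$ and $\mathbf x(n)=\pm\mathbf a$, with Gaussian noise. There are $\theta,\delta>0$ such that, for all small $\mu$, the long-run average excess mean square error of the ZA-LMS is at most $(\tfrac54-\delta)\tau^2$ for every $\mathbf w$. Every measurable function of the LMS vector with $\nu=\mu$ has worst-case steady-state excess mean square error at least $\tfrac54\tau^2$.*

*Proof.* The data depend on $\mathbf w$ only through $t=\mathbf a^T\mathbf w$, so take $\mathbf w=[t,0]^T$. The LMS vector is a multiple of $\mathbf a$. In steady state, $\mathbf a^T\mathbf z$ is Gaussian with mean $t$ and a fixed variance of at least $\tfrac54\tau^2$. The minimax risk for a Gaussian mean equals the variance, which proves the last claim.

For the ZA-LMS, use units with $\tau=1$. Constants below are absolute. Let $m(n)=\mathbf a^T\mathbf h(n)$. Then

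$$m(n+1)=(1-\tfrac54\mu)m(n)-\mu\theta\,\mathbf a^T\operatorname{sgn}\mathbf w(n)+\tfrac54\sqrt{2\mu}\,G(n).$$

So $m(n)$ stays within $6\theta/5$ of a Gaussian autoregression whose mean tends to zero. For large $n$,

$$E\|\mathbf h(n+1)\|^2-E\|\mathbf h(n)\|^2=2\mu\Big(\tfrac54-E[m^2]-\theta E[\mathbf h^T\operatorname{sgn}\mathbf w(n)]+O(\mu)\Big).\tag{20}$$

Also,

$$\mathbf h^T\operatorname{sgn}\mathbf w(n)\ge|w_1(n)|+|w_2(n)|-|t|\ge\tfrac12|w_2(n)|+m(n)\operatorname{sgn}t .$$

Over $L=\lceil1/\mu\rceil$ steps, the Gaussian autoregression moves by at least an absolute constant in mean absolute value. The combination $w_1(n)-2w_2(n)$ is moved only by the attractor, and so by at most $6\theta$. Since

$$\tfrac52w_2(n)=m(n)+t-\big(w_1(n)-2w_2(n)\big),$$

we get $E|w_2(n)|+E|w_2(n+L)|\ge c_0-C\theta$ for some $c_0>0$.

Now average (20) over $n$ and use $E\|\mathbf h(n)\|^2\ge0$. The long-run average of $E[m^2]$ is at most

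$$\tfrac54-\tfrac14c_0\theta+C\theta^2+C\mu .$$

Choosing $\theta$ small and then $\mu$ small completes the proof. ∎

## 4. CONCLUSION

For white input and small step size, the ZA-LMS is inadmissible in steady state. The standard LMS with the same step size and one fixed output map has lower MSD on every time-invariant system. The same holds for the RZA-LMS with $\rho\varepsilon<\mu$, once the LMS step size is reduced by $\rho\varepsilon$. Strong reweighting, on the other hand, can beat every output map at the same step size by an unbounded factor on some system. This gives a qualitative separation between the two algorithms of [1].

Our constants $\delta$ and $m_0$ come from compactness arguments. We do not claim that Theorem 3 covers the step sizes simulated in [1]. Numerical values for these constants, time-varying systems and group penalties remain open.
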